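# A multirate splitting midpoint method and the optimal deterministic order for evolution equations with infinitely many m-accretive mappings in Hilbert spaces, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-dimensional real Hilbert space we consider $u'+\sum_i\omega_iA_iu\ni0$, where the $A_i$ are m-accretive, the weights decrease and sum to one, and $\omega_2>0$. The solution is assumed to have uniformly bounded selections $a_i(t)\in A_iu(t)$. We ask how accurately a deterministic algorithm can compute $u(1)$ from $N$ evaluations of individual resolvents. For $0<r<2/3$, the error $O(N^{-r})$ is attainable if and only if $\omega_i=O(i^{-1/(1-r)})$. The order $2/3$ is attained if $\sum_i\omega_i^{1/3}<\infty$, and only if $\omega_i=O(i^{-3})$. It can never be exceeded, even for subdifferentials of Lipschitz convex functions. The upper bounds come from a new midpoint splitting in which each mapping has its own step size. The lower bounds hold for all deterministic algorithms. Applications to nonlocal $p_i$-Laplacian equations and to convex gradient flows are given.

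**Keywords:** m-accretive mapping; infinite sum; implicit midpoint rule; multirate splitting; optimal order; resolvent complexity

## 1 Introduction and preliminaries

Let $H$ be a real Hilbert space. A set-valued mapping $A$ in $H$ is *accretive* (monotone) if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *m-accretive* if, in addition, the resolvent $J_r^A=(I+rA)^{-1}$ is defined on all of $H$ for $r>0$. We call $A$ *bounded by $M$* if $\|a\|\le M$ for all $x$ and all $a\in Ax$. The subdifferential of an $M$-Lipschitz convex function is an example.

Throughout, the weights satisfy
$$\omega_1\ge\omega_2\ge\dots\ge0,\qquad \omega_2>0,\qquad \sum_i\omega_i=1,$$
and we write $T(k)=\sum_{i>k}\omega_i$. For m-accretive mappings $A_i$ and an $L$-Lipschitz mapping $C:H\to H$, consider
$$u'+\sum_{i=1}^\infty\omega_iA_iu+Cu\ni0,\qquad u(0)=u_0. \tag{1.1}$$
A *solution* is a Lipschitz function $u:[0,2]\to H$ with $u(0)=u_0$, together with strongly measurable, uniformly bounded selections $a_i(t)\in A_iu(t)$ such that $u'+\sum_i\omega_ia_i+Cu=0$ a.e. The function $u$ is unique by accretivity and Gronwall's lemma. We approximate it on $[0,1]$; the longer interval only leaves room for mollification.

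For a single mapping and $u_0$ in its domain, the implicit Euler method has order $1/2$ (Crandall and Liggett [1]). It has order $1$ for subdifferentials (Rulla [2]).

In 1979, Lions and Mercier [3] proved convergence of the Peaceman–Rachford and Douglas–Rachford schemes for two nonlinear mappings, without an order. Hansen and Henningsson [4] obtained orders for semilinear equations under regularity assumptions. Eisenmann and Hansen [5] proved convergence, in a variational setting, of the sum splitting for $s$ mappings, which here reads
$$y_{n+1}=\frac1s\sum_{i=1}^sJ_\tau^{A_i}y_n. \tag{1.2}$$

In 2017, Wei et al. [6] combined splitting for infinitely many mappings with the implicit midpoint rule of Alghamdi et al. [7]. Their motivation was the stationary states of evolution equations, and their iteration is built on the step
$$v_n=\vartheta_nu_n+\nu_n\sum_{i=1}^\infty\omega_iJ^{A_i}_{r_{n,i}}(I-r_{n,i}C_i)\Big(\frac{u_n+v_n}2\Big)+\xi_nb_n. \tag{1.3}$$
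This step uses infinitely many resolvents. Its target is a common zero of the mappings $A_i+C_i$, and no rate is given.

Two questions therefore arise for the evolution equation itself. What does an infinite sum cost when every resolvent has to be paid for? And is the midpoint rule of any use when the mappings are not smooth?

To make this precise, an *algorithm with $N$ queries* is any deterministic rule that knows $\omega$ and $u_0$, chooses at most $N$ triples $(i,r,z)$ one after another, receives $J_r^{A_i}z$ for each, and then outputs $y\in H$. Queries and output may depend on the earlier answers in any way. Put
$$E_N(\omega)=\inf_{\text{algorithms}}\ \sup\|y-u(1)\|, \tag{1.4}$$
where the supremum is over all problems (1.1) with $C=0$ that have a solution with $\|a_i(t)\|\le1$.

Our main result, Theorem 2.4, determines the order of $E_N(\omega)$ for all weights when $\dim H=\infty$. In particular, if $\omega_i\asymp i^{-\alpha}$, then
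$$E_N(\omega)\asymp\begin{cases}N^{-(1-1/\alpha)},&1<\alpha<3,\\ N^{-2/3},&\alpha>3.\end{cases}$$
At $\alpha=3$ our bounds differ by a factor $\log N$. Thus, for $\alpha>3$, an infinite family has the same order as two mappings, while for $\alpha<3$ its tail decides the order.

The closest lower bounds known to us concern other problems. Woodworth and Srebro [8], following Arjevani and Shamir [9], treat the minimization of finite sums with proximal queries. Zlokapa, Allen and Harrow [10] treat linear quantum evolutions in terms of the coefficients of the Hamiltonian.

From [8, 9] we borrow chains whose links alternate between the functions and are chosen adversarially. Our construction runs many chains at once and activates them one after another in time. The storage of incoming and outgoing values in our algorithm is the device of wave digital filters [11]. For linear equations in Hilbert space, $2/3$ is familiar as the order of the midpoint rule for data in the domain (cf. [12]).

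Section 2 contains the algorithm and the lower bounds, and Section 3 the applications. We shall use four lemmas.

**Lemma 1.1.** *If every $A_i$ is bounded by $M$ and $C$ is accretive, then (1.1) has a solution, with $\|a_i\|\le M$ and $\|u'\|\le M+\|Cu_0\|$.*

*Proof.* We use the standard Yosida argument [13]. Replace $A_i$ by $A_{i,\lambda}=(I-J_\lambda^{A_i})/\lambda$. The resulting Lipschitz accretive equation has a solution $u_\lambda$, and $\|u_\lambda'\|$ is nonincreasing. Since
$$\langle A_{i,\lambda}x-A_{i,\mu}y,x-y\rangle\ge-2(\lambda+\mu)M^2,$$
the functions $u_\lambda$ converge uniformly to some $u$, and so do $J_\lambda^{A_i}u_\lambda$. Along a diagonal sequence, $A_{i,\lambda}u_\lambda\rightharpoonup a_i$ in $L^2(0,2;H)$ for every $i$. Demiclosedness gives $a_i\in A_iu$ a.e. The series passes to the limit because its tails are at most $MT(k)$. □

**Lemma 1.2** (transportation formula, cf. [14]). *Let $A$ be accretive, let $\nu$ be a probability measure, and let $u$ and $a$ be bounded measurable functions with $a(s)\in Au(s)$ for $\nu$-a.e. $s$. Put $\hat x=\int u\,d\nu$ and $\hat a=\int a\,d\nu$. Then, for every $b\in Ax$,*
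$$\langle b-\hat a,x-\hat x\rangle\ge-\frac12\iint\langle a(s)-a(s'),u(s)-u(s')\rangle\,d\nu(s)\,d\nu(s').$$

This follows by integrating $\langle b-a(s),x-u(s)\rangle\ge0$.

**Lemma 1.3.** *Let $f\le\tilde f$ be continuous convex functions and $x=J_r^{\partial f}z$. If $f(x)=\tilde f(x)$, then $x=J_r^{\partial\tilde f}z$.*

Indeed, $\partial f(x)\subset\partial\tilde f(x)$.

**Lemma 1.4** ([13], Lemma 3.3). *If $F$ is continuous and convex, $u$ is Lipschitz, and $-u'\in\partial F(u)$ a.e., then $F\circ u$ is absolutely continuous and $(F\circ u)'=-\|u'\|^2$ a.e.*

## 2 Convergence theorems and their optimality

Fix $\delta\in(0,1/4]$ and let $k$ be the least integer with $T(k)\le\delta$. Put $\Theta=\sum_{i\le k}\omega_i^{1/3}$ and $\tau=\delta^{3/2}$. For $i\le k$, put
$$n_i=\max\Big\{1,\big\lfloor\min(\delta^{-1/2},\Theta^{-1/2}\omega_i^{-1/3})\big\rfloor\Big\},\qquad \tau_i=n_i\tau,\qquad r_i=\tau_i^2/\delta. \tag{2.1}$$
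Divide the integers into blocks $B_{i,b}=\{bn_i,\dots,(b+1)n_i-1\}$.

Start from $y_0=u_0$ and $v_{i,l}=u_0$ for $0\le l<n_i$. For $l=0,1,\dots$, compute
$$\begin{cases}
d_{i,l}=\big(\tfrac{y_l+y_{l+1}}2-v_{i,l}\big)\big/\big(\tfrac{\tau_i}2+r_i\big),\\[2pt]
y_{l+1}=y_l-\tau\sum_{i\le k}\omega_id_{i,l}-2\tau Cy_l,\\[2pt]
z_{i,l}=v_{i,l}+\tau_id_{i,l}.
\end{cases} \tag{2.2}$$
Whenever a block $B_{i,b}$ has been completed, evaluate one resolvent:
$$\bar z_{i,b}=\frac1{n_i}\sum_{l\in B_{i,b}}z_{i,l},\qquad x_{i,b}=J_{\tau_i}^{A_i}\bar z_{i,b},\qquad v_{i,l+n_i}=z_{i,l}-2(\bar z_{i,b}-x_{i,b})\quad(l\in B_{i,b}). \tag{2.3}$$
So the block mean is replaced by $2x_{i,b}-\bar z_{i,b}$, which is one implicit midpoint step for $A_i$. The deviations from the mean are kept. The numbers $r_i$ add a small damping.

**Theorem 2.1.** *Let $H$ be a real Hilbert space. Suppose (1.1) has a solution with $\|u'(t)\|\le M$ and $\|a_i(t)\|\le M$ for all $i$ and a.e. $t\in[0,2]$. Let $K=\lfloor1/\tau\rfloor$. Then (2.2)–(2.3) satisfies*
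$$\max_{0\le l\le K}\|y_l-u(l\tau)\|\le cM\delta,$$
*where $c$ depends only on $L$. It uses $K$ evaluations of $C$ and at most*
$$2k/\delta+2(\Theta/\delta)^{3/2} \tag{2.4}$$
*resolvent evaluations.*

*Proof.* Below, $c$ depends only on $L$, and $O(x)$ denotes a vector of norm at most $cx$. Sums over $i$ run over $i\le k$ unless stated otherwise. The argument has five steps.

**Step 1. The parameters.**

The first two lines of (2.2) form a linear equation for $y_{l+1}$ with a positive scalar coefficient, so the scheme is well defined. The mapping $A_i$ is used at most $1/\tau_i$ times, and
$$1/\tau_i\le2\delta^{-1}+2\Theta^{1/2}\omega_i^{1/3}\delta^{-3/2}.$$
Summing gives (2.4). Since $n_i^2\le1+\Theta^{-1}\omega_i^{-2/3}$, we also have
$$\tau\le\tau_i\le\delta,\qquad r_i\ge\delta^2,\qquad\sum_i\omega_ir_i\le2\delta^2. \tag{2.5}$$
Finally, (2.2) implies
$$\frac{y_l+y_{l+1}}2=\frac{z_{i,l}+v_{i,l}}2+r_id_{i,l}. \tag{2.6}$$

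**Step 2. Comparison sequences.**

Fix a smooth probability density $\phi$ supported in $[0,1]$, and put
$$U(t)=\int\phi(s)\,u(t+\delta+\delta s)\,ds,\qquad-\delta\le t\le2-2\delta.$$
Define $\alpha_i$ and $\Gamma$ in the same way from $a_i$ and $Cu$. Then
$$U'+\sum_{i=1}^\infty\omega_i\alpha_i+\Gamma=0,\qquad\|U^{(j+1)}\|+\|\alpha_i^{(j)}\|\le cM\delta^{-j}\quad(j=0,1,2). \tag{2.7}$$

Let $s_l=(l+\frac12)\tau$. For $b\ge-1$ with $b\tau_i\le1$, let $\hat x_{i,b}$ and $\hat a_{i,b}$ be the means of $U(s_l+\tau_i/2)$ and $\alpha_i(s_l+\tau_i/2)$ over $l\in B_{i,b}$. For $l\in B_{i,b}$ and $b\ge0$, set
$$\hat z_{i,l}=U(s_l+\tfrac{\tau_i}2)+\tau_i\hat a_{i,b},\qquad \hat v_{i,l}=U(s_l-\tfrac{\tau_i}2)-\tau_i\hat a_{i,b-1},\qquad \hat d_{i,l}=\frac{\hat z_{i,l}-\hat v_{i,l}}{\tau_i},$$
$$\sigma_{i,l}=\hat a_{i,b}+\hat a_{i,b-1}-\alpha_i(s_l+\tfrac{\tau_i}2)-\alpha_i(s_l-\tfrac{\tau_i}2).$$
We have $\sigma_{i,l}=O(M\tau_i/\delta)$, and $\sigma_{i,l}$ sums to zero over each block. Hence $\tau\sum_{j<l}\sigma_{i,j}=O(Mr_i)$. By (2.5),
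$$\hat y_l:=U(l\tau)-\tau\sum_i\omega_i\sum_{0\le j<l}\sigma_{i,j}=U(l\tau)+O(M\delta^2). \tag{2.8}$$

**Step 3. The comparison sequences nearly satisfy (2.2).**

Taylor's formula gives
$$\hat d_{i,l}=U'(s_l)+2\alpha_i(s_l)+\sigma_{i,l}+O(Mr_i/\delta).$$
Also $C\hat y_l=\Gamma(s_l)+O(M\delta)$. The terms $\sigma_{i,l}$ cancel against those in (2.8), so
$$\begin{aligned}
\frac{\hat y_{l+1}-\hat y_l}\tau+\sum_i\omega_i\hat d_{i,l}+2C\hat y_l
&=\Big[(2-T(k))U'+2\sum_i\omega_i\alpha_i+2\Gamma\Big](s_l)+O(M\delta)\\
&=O(M\delta).
\end{aligned} \tag{2.9}$$
The last equality uses (2.7) and $T(k)\le\delta$.

Next, $\hat a_{i,b}-\hat a_{i,b-1}=O(M\tau_i/\delta)$, so $(\hat z_{i,l}+\hat v_{i,l})/2=U(s_l)+O(Mr_i)$. Since $\hat d_{i,l}=O(M)$ and $\delta^2\le r_i$,
$$\frac{\hat y_l+\hat y_{l+1}}2=\frac{\hat z_{i,l}+\hat v_{i,l}}2+r_i\hat d_{i,l}+O(Mr_i). \tag{2.10}$$

**Step 4. The resolvent steps.**

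Write $\Delta z=z-\hat z$, and similarly for $v$ and $d$. Consider a block with $b\ge0$ that is completed within the first $K$ steps, and put
$$a_{i,b}=(\bar z_{i,b}-x_{i,b})/\tau_i\in A_ix_{i,b}.$$
For $l\in B_{i,b}$ we have $\Delta v_{i,l+n_i}=\Delta z_{i,l}-2\tau_i(a_{i,b}-\hat a_{i,b})$. The mean of $\Delta z_{i,l}$ over this block is $x_{i,b}-\hat x_{i,b}+\tau_i(a_{i,b}-\hat a_{i,b})$. Expanding the squares gives
$$\sum_{B_{i,b+1}}\|\Delta v_{i,l}\|^2-\sum_{B_{i,b}}\|\Delta z_{i,l}\|^2=-4n_i\tau_i\langle a_{i,b}-\hat a_{i,b},x_{i,b}-\hat x_{i,b}\rangle\le4n_i\tau_i\varepsilon_{i,b}. \tag{2.11}$$
By Lemma 1.2, we may take
$$\varepsilon_{i,b}=\frac12\iint m_i\,d\nu_{i,b}\,d\nu_{i,b},\qquad m_i(s,s')=\langle a_i(s)-a_i(s'),u(s)-u(s')\rangle\ge0.$$
Here $\nu_{i,b}$ is the probability measure that defines both $\hat x_{i,b}$ and $\hat a_{i,b}$. It has density at most $c/\delta$ and is supported in $[b\tau_i+\delta,b\tau_i+4\delta]$. A given point lies in at most $4\delta/\tau_i$ of these intervals. Therefore
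$$\tau_i\sum_b\varepsilon_{i,b}\le\frac c\delta\int_0^{3\delta}\int_0^{2-h}m_i(s,s+h)\,ds\,dh.$$

By (1.1),
$$\sum_{i=1}^\infty\omega_im_i(s,s+h)\le-\frac12\frac d{ds}\|u(s+h)-u(s)\|^2+LM^2h^2.$$
The integral of the right side over $s$ is at most $cM^2h^2$. Since every $m_i$ is nonnegative,
$$\sum_i\omega_i\tau_i\sum_b\varepsilon_{i,b}\le cM^2\delta^2. \tag{2.12}$$

**Step 5. The energy estimate.**

Let $p_l=y_l-\hat y_l$ and $\bar p_l=(p_l+p_{l+1})/2$. Subtract (2.10) from (2.6) and use $\Delta d=(\Delta z-\Delta v)/\tau_i$. This yields
$$\begin{aligned}
-2\langle\Delta d_{i,l},\bar p_l\rangle
&\le\frac{\|\Delta v_{i,l}\|^2-\|\Delta z_{i,l}\|^2}{\tau_i}-2r_i\|\Delta d_{i,l}\|^2+cMr_i\|\Delta d_{i,l}\|\\
&\le\frac{\|\Delta v_{i,l}\|^2-\|\Delta z_{i,l}\|^2}{\tau_i}+cM^2r_i.
\end{aligned}$$
Now subtract (2.9) from the second line of (2.2), and take the inner product with $2\bar p_l$. By (2.5),
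$$\|p_{l+1}\|^2-\|p_l\|^2\le\sum_i\frac{\omega_i}{n_i}\big(\|\Delta v_{i,l}\|^2-\|\Delta z_{i,l}\|^2\big)+c\tau M^2\delta^2+c\tau(\|p_l\|+M\delta)\|\bar p_l\|.$$

Sum over $0\le l<j$, where $j\le K$. If $n_i\le l<j$ and $l\in B_{i,b+1}$, then the whole block $B_{i,b}$ lies below $j$, so (2.11) applies. Moreover, $p_0$ and the $\Delta v_{i,l}$ with $l<n_i$ are $O(M\delta)$. Using (2.12) and Young's inequality, we obtain
$$\|p_j\|^2\le cM^2\delta^2+c\tau\sum_{l<j}\|p_l\|^2.$$
The discrete Gronwall lemma gives $p_j=O(M\delta)$. Since $\hat y_j=u(j\tau)+O(M\delta)$, the theorem follows. □

The next theorem shows that no choice of weights allows an order above $2/3$.

**Theorem 2.2.** *If $\dim H=\infty$, then $E_N(\omega)\ge2^{-23}\omega_2N^{-2/3}$ for all $N\ge1$. This bound holds already when $A_1,A_2$ are subdifferentials of $1$-Lipschitz convex functions and all other $A_i$ vanish.*

*Proof.* Put
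$$n=\lceil(4N)^{1/3}\rceil,\qquad m=n^2,\qquad\sigma=n^{-1/2},\qquad\delta=2^{-11}n^{-2},$$
so that $N\le mn/4$. Given an algorithm with $N$ queries, we construct $8$-Lipschitz convex functions $f_1,f_2$ for which its error on
$$u'+\partial f_1(u)+\partial f_2(u)\ni0,\qquad u(0)=0, \tag{2.13}$$
is at least $\delta/32$.

This suffices. With $\theta=\omega_2/8$, let $\omega_aA_a$ be the subdifferential of $\theta^2f_a(\cdot/\theta)$ for $a=1,2$. Then $A_a$ is bounded by $1$, the solution is $\theta u$, and queries correspond under rescaling. Finally $n^2\le16N^{2/3}$.

**Step 1. A clock with $m$ windows.**

For $s\in[0,1]$, let $\ell_s(c)=(s-2)c-s^2/2$. With $I_j=[\frac{j-1}m,\frac jm]$ for $1\le j\le m$, put
$$V_j=\sup_{s\in I_j}\ell_s,\qquad V=\max_jV_j.$$
Then $V(0)=0$ and $V(s)=\ell_s(s)$ for $s\in[0,1]$. Moreover,
$$V_j(c)=V(c)-\tfrac12\operatorname{dist}(c,I_j)^2\qquad(0\le c\le1), \tag{2.14}$$
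$$V(c)-\ell_s(c)\ge\tfrac12\big(s-2-V'(c)\big)^2\qquad(c\in\mathbb R,\ 0\le s\le1). \tag{2.15}$$
The last inequality holds because $s\mapsto\ell_s(c)$ is $1$-strongly concave, with maximizer $2+V'(c)$ on $[0,1]$.

Fix a unit vector $w\in H$ and a linear isometry $\Phi_0:\mathbb R^m\to w^\perp$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**Step 2. The adversary.**

The adversary maintains:

- mutually orthogonal subspaces $Z_1,Z_2\subset\mathbb R^m$;
- a linear map $\Phi:\mathbb R^m\to H$, isometric on $Z=Z_1\oplus Z_2$ and zero on $Z^\perp$;
- finite sets $D_1,D_2\subset H$ of *links*.

Initially $Z_1=\{0\}$, $Z_2=\mathbb R^m$, $\Phi=\Phi_0$, and there are no links. The current functions are
$$f_1(x)=\max_j\{V_j(\langle x,w\rangle)-\sigma\langle x,\Phi_0e_j\rangle\}+2\Big(\sum_{d\in D_1}\langle x,d\rangle^2\Big)^{1/2},\qquad f_2(x)=2\Big(\sum_{d\in D_2}\langle x,d\rangle^2\Big)^{1/2}.$$

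A *move* of $f_a$ along a unit vector $\xi\in Z_a$ selects a vector $g$ and does three things. It adds the link $d=\Phi\xi-g$ to $D_a$, replaces $\Phi$ by $\Phi-\langle\cdot,\xi\rangle d$, and replaces $Z_a$ by $Z_a\cap\xi^\perp$. There are two kinds of moves.

- In an *advancing* move, $g$ is a unit vector orthogonal to $w$, to $\Phi_0(\mathbb R^m)$, to all earlier $g$'s and to all queries made so far. The vector $\xi$ is adjoined to $Z_{3-a}$.
- In a *closing* move, $g=0$, and $\xi$ is discarded.

When the algorithm queries $f_a$ at a point $z$, the adversary acts as follows.

1. If the projection of $z$ onto $\Phi(Z_a)$ is nonzero, it makes an advancing move of $f_a$ along a $\xi$ with $\Phi\xi$ parallel to that projection.
2. It answers with the resolvent of the current $f_a$.
3. It considers each $j$ for which the sum of $\langle e_j,\xi\rangle^2$ over all advancing moves has just become at least $n$. For each of $Z_1,Z_2$ in turn, it makes a closing move along the normalized projection of $e_j$ onto that space, if this projection is nonzero. Afterwards $e_j\perp Z$.

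After the last query, the adversary makes advancing moves of $f_2$ along an orthonormal basis of $Z_2$, so that $Z_2=\{0\}$. It then chooses a unit vector $q$ orthogonal to all vectors that have occurred, including the output. Finally, it adds
$$h_j(x)=\big(\sigma\langle x,\Phi e_j\rangle-\delta\langle x,q\rangle\big)_+$$
to the $j$th term of the maximum in $f_1$. From now on, $f_1,f_2,\Phi,Z$ denote the final objects.

**Step 3. The answers are correct for the final functions.**

At any stage, let $W_a$ be the span of $D_a$ and of the queries to $f_a$ already answered. Include $w$ and $\Phi_0(\mathbb R^m)$ in $W_1$. We claim that $\Phi(Z_a)\perp W_a$ at all stages.

This holds initially. It is preserved by moves, by the choice of $g$. It is also preserved when $z$ is added to $W_a$, because action 1 makes $z$ orthogonal to $\Phi(Z_a)$.

The current $f_a$ depends only on the projection onto the span of $W_a$ and $z$. Hence each answer lies in the updated $W_a$. Every later link of $f_a$ is orthogonal to that space. In addition, every $h_j$ vanishes on the final $W_1$, since $\Phi(\mathbb R^m)=\Phi(Z_1)$. Thus later changes only increase $f_a$, and they leave its values at earlier answers unchanged. Lemma 1.3 shows that all answers are correct for the final functions.

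The links in each $D_a$ are mutually orthogonal and have norm at most $\sqrt2$. So $f_1$ and $f_2$ are convex, with Lipschitz constants at most $3+\sqrt2+2\sqrt2<8$.

**Step 4. Bounds on $F=f_1+f_2$.**

Number the moves by $\nu$, with data $\xi_\nu,g_\nu,d_\nu$. The queries cause at most $N$ advancing moves. Hence action 3 concerns at most $N/n\le m/4$ indices, and
$$\dim Z\ge m/2. \tag{2.16}$$
The space $Z$ never grows. So, for each $j$, the advancing moves caused by queries contribute at most $n+1$ to $\sum_\nu\langle e_j,\xi_\nu\rangle^2$. The remaining $\xi_\nu$ form an orthonormal system. Thus this sum is at most $n+2$.

We have $\Phi_0e_j-\Phi e_j=\sum_\nu\langle e_j,\xi_\nu\rangle d_\nu$ and $\sigma\sqrt{n+2}\le2$. By the Cauchy–Schwarz inequality, the two link terms together dominate $\sigma\langle x,\Phi_0e_j-\Phi e_j\rangle$. Since $h_j(x)-\sigma\langle x,\Phi e_j\rangle\ge-\delta\langle x,q\rangle$, it follows that
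$$F(x)\ge V(\langle x,w\rangle)-\delta\langle x,q\rangle. \tag{2.17}$$
Directly from the definition,
$$F(cw+\psi q)=V(c)\qquad(\psi\ge0). \tag{2.18}$$

Let $p_j$ be the projection of $e_j$ onto $Z$, and set
$$X_j=\Phi_0p_j+\sum_\nu\langle p_j,\xi_\nu\rangle g_\nu.$$
For a closing move, $\langle p_j,\xi_\nu\rangle=0$. So $\langle X_j,g_\nu\rangle=\langle p_j,\xi_\nu\rangle$ for every $\nu$. Let $\Phi_\nu$ be the map after move $\nu$. We have $\Phi_0^*X_j=p_j$. If $\Phi_{\nu-1}^*X_j=p_j$, then $\langle X_j,d_\nu\rangle=0$, and hence $\Phi_\nu^*X_j=p_j$. By induction, $X_j$ is orthogonal to every link and $\Phi^*X_j=p_j$.

There are at most $N+m$ advancing moves. Together with (2.16), this gives
$$\sum_j\|p_j\|^2\ge m/2,\qquad\sum_j\|X_j\|^2\le m+(N+m)\le3mn. \tag{2.19}$$

Put $\rho=\delta^2/\sigma$, and let $I_j^*$ be the middle half of $I_j$. We claim that
$$F(cw+\delta q+\rho X_j)=V(c)-\delta^2\|p_j\|^2\qquad(c\in I_j^*). \tag{2.20}$$
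At this point the link terms and all the $h_l$ vanish, and the $j$th term of the maximum equals the right side. By (2.14), every other term is at most $V(c)-\frac1{32m^2}+\delta^2\le V(c)-\delta^2$. This proves (2.20).

**Step 5. The solution moves in the direction $q$.**

Write the solution of (2.13) as $u=cw+\varphi q+\tilde u$, with $\tilde u\perp w,q$. The slopes of $F$ lie in $[-2,-1]$ in the direction $w$, and in $[-\delta,0]$ in the direction $q$. Hence
$$1\le c'\le2,\qquad0\le\varphi'\le\delta.$$
Put $\eta=\varphi(1)$, so that $0\le\varphi\le\eta\le\delta$ on $[0,1]$. All integrals below are over $[0,1]$. By (2.17), for a.e. $t$ and every $y\in H$,
$$F(y)\ge V(c)-\delta\varphi-\langle u',y-u\rangle. \tag{2.21}$$

First take $y=sw$, where $s=2-c'(t)\in[0,1]$. Since $V(s)+c'(s-c)=\ell_s(c)$, (2.18) and (2.21) give
$$V(c)-\ell_s(c)\le\delta\varphi-\tfrac12\big(\varphi^2+\|\tilde u\|^2\big)'.$$
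Integrating and using (2.15), we get $\int(c'+V'(c))^2\le2\delta^2$. Lemma 1.4 and (2.17) give $\int\|u'\|^2\le-V(c(1))+\delta^2$. Therefore
$$\int\|\tilde u'\|^2\le-\int c'\,(c'+V'(c))+\delta^2\le4\delta. \tag{2.22}$$

Next, let $P(t)=\|p_j\|^2$ and $X(t)=X_j$ when $c(t)\in I_j^*$, and let both be zero at all other times. Take $y=cw+\delta q+\rho X$ in (2.21). By (2.18) and (2.20),
$$\delta\varphi+\delta\varphi'\ge\delta^2P-\rho\|\tilde u'\|\,\|X\|+\tfrac12\big(\varphi^2+\|\tilde u\|^2\big)'.$$
During $[0,1]$, the function $c$ spends a time between $\frac1{4m}$ and $\frac1{2m}$ in each $I_j^*$. So (2.19) gives $\int P\ge1/8$ and $\int\|X\|^2\le3n/2$. Integrating and using (2.22),
$$2\delta\eta\ge\frac{\delta^2}8-\delta^2n\sqrt{6\delta}\ge\frac{\delta^2}{16}.$$
The output is orthogonal to $q$, so its error is at least $\eta\ge\delta/32$. □

A second obstruction comes from the tail of the family.

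**Theorem 2.3.** *If $\dim H=\infty$, then for all $N,k\ge1$,*
$$E_N(\omega)\ge\frac{\omega_1}{64\pi}\min\Big\{\frac kN,\,T(k)\Big\}.$$
*This bound holds already when every $A_i$ is bounded by $1$.*

*Proof.* We may assume $T(k)>0$. Put $n=\lceil\max\{N/k,1/T(k)\}\rceil$ and $\rho=\omega_1/(2\pi n)$.

**Step 1. A trajectory far from every $n$-dimensional subspace.**

Let $b_1,\dots,b_{2n}$ be orthonormal, with span $Y$, and let $P$ be the orthogonal projection onto $Y$. Put
$$\gamma(t)=\rho n^{-1/2}\sum_{j=1}^n\big(\cos(2\pi jt)\,b_{2j-1}+\sin(2\pi jt)\,b_{2j}\big).$$
Then $\gamma'+\omega_1S\gamma=0$ for an invertible skew operator $S$ on $Y$, and $\|S\gamma\|\le1$.

Let $\mathcal N$ be the normal cone mapping of the closed unit ball of $Y$, and put $A_1=(S^{-1}+\mathcal N)^{-1}P$. The sum $S^{-1}+\mathcal N$ is m-accretive in $Y$, because $S^{-1}$ is Lipschitz and accretive [13]. So $A_1$ is m-accretive and bounded by $1$, and $S\gamma\in A_1\gamma$. Take $u_0=\gamma(0)$.

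For $y\in Y$ we have $\int_0^1\langle\gamma,y\rangle^2=\rho^2\|y\|^2/(2n)$. Hence every subspace $Y'\subset Y$ of dimension at most $n$ satisfies $\int_0^1\operatorname{dist}(\gamma,Y')^2\ge\rho^2/2$. Since $\|\gamma\|=\rho$, it follows that
$$\operatorname{dist}(\gamma(t),Y')>\rho/2\quad\text{on a subset of }[0,1]\text{ of measure at least }1/4. \tag{2.23}$$

**Step 2. Changing the rarely queried mappings.**

Run the algorithm with this $A_1$ and with $A_i=0$ for $i\ge2$. Let $\mathcal I$ be the set of indices $i\ge2$ that are queried at most $n$ times. Fewer than $k$ indices are queried more often, so
$$\beta:=\sum_{i\in\mathcal I}\omega_i\ge T(k)\ge\rho.$$
For $i\in\mathcal I$, let $Y_i$ be spanned by the vectors $Pz$, where $z$ runs over the queries to $A_i$. Choose a unit vector $q$ orthogonal to $Y$, to all queries and to the output. With $\theta=\rho/(4\beta)$, replace $A_i$ for $i\in\mathcal I$ by the subdifferential of $\theta(h_i)_+$, where
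$$h_i(x)=\operatorname{dist}(Px,Y_i)-\langle x,q\rangle.$$
The function $h_i$ is convex and $\sqrt2$-Lipschitz, so the new $A_i$ is bounded by $1$. Every query to $A_i$ minimizes $(h_i)_+$. Hence the answers and the output are unchanged.

**Step 3. The error.**

Let $u$ be the solution of the new problem, given by Lemma 1.1. Accretivity of $A_1$ gives $\|u-\gamma\|\le\sqrt2\,\theta\beta$ on $[0,1]$. Therefore
$$h_i(u(t))\ge\operatorname{dist}(\gamma(t),Y_i)-\rho/2.$$
For $i\in\mathcal I$, the quantity $-\langle a_i,q\rangle$ is nonnegative, and it equals $\theta$ whenever $h_i(u)>0$. For the other indices it is zero. By (2.23),
$$\langle u(1),q\rangle\ge\frac{\theta\beta}4=\frac{\omega_1}{32\pi n}.$$
The output is orthogonal to $q$, and $n\le2\max\{N/k,1/T(k)\}$. □

We can now state the main result.

**Theorem 2.4.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $E_N(\omega)$ be the deterministic minimax error (1.4).*

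(i) *For $0<r<2/3$, we have $E_N(\omega)=O(N^{-r})$ if and only if $\omega_i=O(i^{-1/(1-r)})$.*

(ii) *We always have $E_N(\omega)\ge2^{-23}\omega_2N^{-2/3}$. If $\sum_i\omega_i^{1/3}<\infty$, then $E_N(\omega)\asymp N^{-2/3}$. Conversely, $E_N(\omega)=O(N^{-2/3})$ implies $\omega_i=O(i^{-3})$.*

(iii) *Let $\omega_i\asymp i^{-\alpha}$ with $\alpha>1$. If $\alpha\ne3$, then $E_N(\omega)\asymp N^{-\min\{2/3,\,1-1/\alpha\}}$. If $\alpha=3$, then $E_N(\omega)=O(N^{-2/3}\log N)$.*

*All the upper bounds are attained by (2.2)–(2.3). The implied constants may depend on $\omega$ and $r$.*

*Proof.* Theorem 2.1 gives $\|y_K-u(1)\|=O(\delta)$ at the cost (2.4).

Suppose $\omega_i=O(i^{-\alpha})$ with $\alpha>1$. Then $k=O(\delta^{-1/(\alpha-1)})$. If $\alpha<3$, then $\Theta=O(k^{1-\alpha/3})$, and both terms of (2.4) are $O(\delta^{-\alpha/(\alpha-1)})$. If $\alpha=3$, then $\Theta=O(\log(1/\delta))$, and the cost is $O((\delta^{-1}\log(1/\delta))^{3/2})$. If $\sum_i\omega_i^{1/3}<\infty$, monotonicity gives $\omega_i=O(i^{-3})$, and the cost is $O(\delta^{-3/2})$. Solving for $\delta$ in terms of $N$ proves all the upper bounds.

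Conversely, suppose $E_N(\omega)\le\kappa N^{-r}$ for all $N$, where $0<r\le2/3$. For large $k$, choose
$$N=\Big\lfloor\Big(\frac{\omega_1k}{128\pi\kappa}\Big)^{1/(1-r)}\Big\rfloor.$$
Then $\omega_1k/(64\pi N)>E_N(\omega)$. So Theorem 2.3 forces $T(k)=O(N^{-r})=O(k^{-r/(1-r)})$. Since $k\omega_{2k}\le T(k)$, we obtain $\omega_i=O(i^{-1/(1-r)})$.

The remaining lower bounds follow from Theorem 2.2, and from Theorem 2.3 with $k=\lceil N^{1/\alpha}\rceil$. □

**Remark 2.5.** For the weights $\omega_i=2^{-i}$ used in the example of [6], we have $k=\lceil\log_2(1/\delta)\rceil$ and $\Theta<4$. The mapping $A_i$ is called at most $\max\{2\delta^{-1},4\cdot2^{-i/3}\delta^{-3/2}\}$ times. The whole family costs $O(\delta^{-3/2})$ resolvents.

**Remark 2.6.** The scope of these results, compared with the earlier work, is as follows.

(i) Unlike (1.3), our method uses finitely many resolvents and needs no common zero. It approximates the trajectory with an explicit error bound. On the other hand, Theorem 2.1 is proved in Hilbert spaces only, whereas [6] works in Banach spaces.

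(ii) Unlike [4], we assume no smoothness of the mappings. The selections $a_i$ need only be measurable and bounded.

(iii) We count resolvent evaluations. The scheme also performs $O(k\delta^{-3/2})$ vector operations.

(iv) Three questions remain open: the logarithmic gap at $\alpha=3$, the optimal order of randomized algorithms, and the optimal order for slowly decaying weights when all $A_i$ are subdifferentials. The proof of Theorem 2.3 uses one mapping that is not a subdifferential.

## 3 Applications

### 3.1 Integro-differential equations

Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $H=L^2(\Omega)$. For arbitrary shifts $h_i\in\Omega$ and exponents $1\le p_i<\infty$, put
$$f_i(v)=\frac1{p_i}\int_\Omega|v(x+h_i)-v(x)|^{p_i}\,dx,\qquad A_i=\partial f_i.$$
With $C=0$, problem (1.1) is the nonlocal equation
$$\frac{\partial u}{\partial t}(x)=\sum_{i=1}^\infty\omega_i\sum_\pm|u(x\pm h_i)-u(x)|^{p_i-2}\big(u(x\pm h_i)-u(x)\big). \tag{3.1}$$
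Terms with $p_i=1$ are understood as subdifferentials.

**Theorem 3.1.** *Let $u_0$ be measurable with $0\le u_0\le1$. Then (3.1) has a unique solution in the sense of Section 1, and (2.2)–(2.3) approximates it on $[0,1]$ with $L^2$-error at most $c\delta$. The constant $c$ is absolute. If $\sum_i\omega_i^{1/3}<\infty$, the error after $N$ resolvent evaluations is $O(N^{-2/3})$. If $\omega_i=O(i^{-\alpha})$ with $1<\alpha<3$, it is $O(N^{-(1-1/\alpha)})$.*

*Proof.* Continue $|s|^{p_i}/p_i$ from $[-1,1]$ by its tangents at $\pm1$. The corresponding functional $\tilde f_i\le f_i$ is convex and $2$-Lipschitz on $H$. Lemma 1.1 gives a solution $u$ for the mappings $\partial\tilde f_i$, with $\|a_i\|\le2$ and $\|u'\|\le2$.

Let $Q$ denote pointwise truncation to $[0,1]$. Since $\tilde f_i(Qu)\le\tilde f_i(u)$, we have $\langle a_i,u-Qu\rangle\ge0$. Hence
$$\tfrac12\tfrac d{dt}\|u-Qu\|^2=\langle u',u-Qu\rangle\le0,$$
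and so $0\le u\le1$. It follows that $\tilde f_i(u)=f_i(u)$, and therefore $a_i\in\partial f_i(u)$. Now apply Theorem 2.1 with $M=2$, and count the evaluations as in Theorem 2.4. □

### 3.2 Convex minimization problems

Let $f_i:H\to\mathbb R$ be convex and $1$-Lipschitz, with $f_i(0)=0$. Let $g$ be convex with an $L$-Lipschitz gradient. The steepest descent path for minimizing $\sum_i\omega_if_i+g$ solves (1.1) with $A_i=\partial f_i$ and $C=\nabla g$.

**Theorem 3.2.** *Suppose $\sum_i\omega_i^{1/3}<\infty$. For every $u_0\in H$, the scheme (2.2)–(2.3) computes this path on $[0,1]$ with error*
$$O\big((1+\|\nabla g(u_0)\|)N^{-2/3}\big)$$
*from at most $N$ proximal and $N$ gradient evaluations. The constant depends only on $\omega$ and $L$. If $\dim H=\infty$, no deterministic algorithm based on these evaluations has a better worst-case order, even when $g=0$.*

*Proof.* By Lemma 1.1, Theorem 2.1 applies with $M=1+\|\nabla g(u_0)\|$. The cost is $O(\delta^{-3/2})$, as in Theorem 2.4. The lower bound is Theorem 2.2. □

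If the proximal mapping of the whole sum is available, the implicit Euler method has order $1$ [2]. For these gradient flows, the drop to $2/3$ is therefore caused by splitting alone.
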